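# Minimax-Optimal Contextual Bandits via Imperfect Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of a contextual bandit agent that is given an imperfect generative model of its environment. For generative Thompson sampling with $K$ actions and horizon $T$, Zhang, Cai, Namkoong and Russo (2025) proved the per-period bound $\sqrt{KH/(2T)}+\sqrt{2\varepsilon}$, where $H$ is the entropy of an oracle policy's actions and $\varepsilon$ is the model's excess log loss. The second term does not decay with $T$. Under the same assumptions, we show that suitably tuned inverse gap weighting of the model's predictions has regret at most $\sqrt{(K-1)(H+\varepsilon)/(2T)}$. Thompson sampling itself cannot achieve this. For exogenous contexts and policy classes of Natarajan dimension $3\le d\le T$, we prove that the minimax regret is
$$\Theta\Big(\min\Big\{1,\sqrt{K\{d\log(eT/d)+\varepsilon\}/T}\Big\}\Big).$$
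The logarithm is necessary even with two actions, i.i.d. contexts and a perfect model. We also prove that our bound gives the optimal trade-off when $\varepsilon$ is unknown.

## 1 Introduction

Sequence models trained on past decision-making tasks can predict outcomes on a new task from rich side information. To use such a model for decisions, one would like a guarantee that depends on it only through its prediction loss. Zhang et al. (2025) gave such a guarantee for contextual bandits. Their algorithm, generative Thompson sampling (TS-Gen), fills in all unobserved outcomes with the model and acts according to a policy fitted to the completed table. Their main theorem allows any task distribution, any model and any fitting procedure.

That theorem charges $\sqrt{2\varepsilon}$ *per period* for an excess loss of $\varepsilon$. Here $\varepsilon$ is the total excess loss over a table with $KT$ outcomes. Half a nat of error over the whole table makes the bound vacuous, and a longer horizon does not help.

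We remove this non-vanishing penalty and show that the resulting rate is optimal. First, we prove that model error can be treated like additional entropy: the regret depends only on $H+\varepsilon$, with no loss in the leading constant (Theorem 1). Regret then vanishes whenever the entropy and the excess loss *per period* vanish. The result uses a different rule for selecting actions, and such a change is necessary: the best possible penalty for TS-Gen is $\sqrt{\varepsilon/2}$ (Theorem 2). Second, we prove a lower bound that matches in $K$, $T$, $\varepsilon$ and the dimension of the policy class, including logarithmic factors (Theorem 3). Finally, our algorithm has one tuning parameter, and we show that the cost of mistuning it is unavoidable (Theorem 4).

## 2 Problem formulation

**Meta-contextual bandit problem.** We work in the setting of Zhang et al. (2025). The actions are $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$. A task
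$$\tau=\big(Z,\;X_{1:T},\;\{Y^{(a)}_{1:T}\}_{a\in\mathcal A}\big)\sim p^*$$
consists of side information, contexts and potential outcomes, all in standard Borel spaces. At time $t$ the agent has seen
$$\mathcal H_t=\big(Z,(X_s,A_s,Y_s)_{s<t},X_t\big).$$
It chooses $A_t$ using $\mathcal H_t$ and independent randomness, observes $Y_t=Y_t^{(A_t)}$, and earns $R(Y_t)\in[0,1]$ for a known function $R$.

**Policy fitting and regret.** An arbitrary measurable procedure maps the complete task to an oracle policy $\pi^*(\cdot\,;\tau)$ in a class $\Pi$. Write $A_t^*=\pi^*(X_t;\tau)$. The regret of an agent $\mathbb A$ is
$$\Delta(\mathbb A)=\mathbb E\Big[\frac1T\sum_{t=1}^T\big\{R(Y_t^{(A_t^*)})-R(Y_t)\big\}\Big].$$
One example is the *best-in-hindsight* oracle, which maximizes total realized reward over $\Pi$.

**Generative model.** The agent holds a model $p_\theta$ of the contexts and potential outcomes given $Z$. Its log loss is $\ell(p_\theta)=-\mathbb E\log p_\theta(X_{1:T},\{Y_{1:T}^{(a)}\}_a\mid Z)$. We assume that the excess loss
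$$\varepsilon:=\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid Z)\,\|\,p_\theta(\cdot\mid Z)\big)=\ell(p_\theta)-\ell(p^*)$$
is finite. TS-Gen draws $\hat\tau_t\sim p_\theta(\cdot\mid\mathcal H_t)$ and plays $\pi^*(X_t;\hat\tau_t)$. Theorem 2 of Zhang et al. (2025) states that
$$\Delta(\mathbb A_{\text{TS-Gen}})\le\sqrt{\frac{K}{2T}H(A^*_{1:T}\mid Z)}+\sqrt{2\varepsilon}.\tag{1}$$

## 3 Inverse gap weighting with a generative model: Algorithm and regret bounds

**Exploring actions that the model has dismissed.** If the model wrongly believes that an action is almost never optimal, TS-Gen almost never plays it, so the error can persist. We instead use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which gives every action a probability determined by its predicted shortfall.

> **Algorithm 1: $\mathbb A_{\mathrm{IGW}}(p_\theta,B)$**
>
> **Require:** model $p_\theta$ and budget $B>0$. Set $\gamma=\sqrt{8(K-1)T/B}$.
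>
> For $t=1,\dots,T$:
> 1. Observe $X_t$ and compute $f_t(a)=\mathbb E_{p_\theta}[R(Y_t^{(a)})\mid\mathcal H_t]$ for each $a$.
> 2. Set $w_t(a)=\big[\lambda_t+\gamma\{\max_{a'}f_t(a')-f_t(a)\}\big]^{-1}$, where $\lambda_t\in[1,K]$ makes the weights sum to one.
> 3. Play $A_t\sim w_t$ and observe $Y_t$.

### 3.1 Regret when using inverse gap weighting

**Notation.** Call the contexts *exogenous* under $p^*$ if, for each $t$, $X_{t+1:T}$ is independent of $\{Y^{(a)}_{1:t}\}_a$ given $(Z,X_{1:t})$. Define
$$H_\star=\begin{cases}H(A^*_{1:T}\mid Z,X_{1:T})&\text{if the contexts are exogenous},\\[2pt] \sum_{t=1}^T H(A_t^*\mid A^*_{1:t-1},Z,X_{1:t})&\text{otherwise.}\end{cases}$$
The second expression is the causally conditioned entropy of Kramer (1998). In both cases $H_\star\le H(A^*_{1:T}\mid Z)$.

**Theorem 1 (Regret bound with an approximate generative model).** *For every task distribution, fitting procedure, model and $B>0$,*
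$$\Delta\big(\mathbb A_{\mathrm{IGW}}(p_\theta,B)\big)\le\sqrt{\frac{(K-1)B}{8T}}\Big(1+\frac{H_\star+\varepsilon}{B}\Big).$$
*In particular, any $B\ge H_\star+\varepsilon$ gives regret at most $\sqrt{(K-1)B/(2T)}$.*

With $B=H_\star+\varepsilon$, the bound is at most
$$\sqrt{\frac{KH_\star}{2T}}+\sqrt{\frac{K}{4T}}\cdot\sqrt{2\varepsilon}.$$
Compared with (1), the first term is no larger and the penalty is multiplied by $\sqrt{K/(4T)}$. A vanishing penalty does not require knowledge of $\varepsilon$: any $B\ge H_\star$ gives regret at most
$$\sqrt{\frac{(K-1)B}{2T}}+\varepsilon\sqrt{\frac{K-1}{8BT}}.$$

Analyses of inverse gap weighting usually posit a true regression function, and a hindsight oracle can outperform that function's greedy policy. Our proof instead uses the mean reward *conditional on the oracle's action*. The model's cumulative divergence from the corresponding conditional law splits into information about the oracle and excess loss. See Appendix A.2.

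**Bounding the entropy by the dimension.** The Natarajan dimension of $\Pi$ is the largest $r$ for which there are $r$ contexts, each with a pair of distinct actions, such that $\Pi$ realizes all $2^r$ selections from these pairs. For $K=2$ it is the VC dimension.

**Proposition 1 (Complexity bound on $H_\star$).** *If the contexts are exogenous and $\Pi$ has Natarajan dimension at most $d$, where $1\le d\le T$, then $H_\star\le d\log(eK^2T/d)$.*

Conditioning on the contexts matters here. Proposition 2 of Zhang et al. (2025) asserts a bound of this order for $H(A^*_{1:T}\mid Z)$, which fails as stated. If the contexts are independent fair bits and $\Pi$ contains only $\pi(x)=x$, that entropy is $T\log2$, while $H_\star=0$. Some condition on the contexts is also needed, since otherwise every agent can have constant regret with $d=3$ and $\varepsilon=0$ (Appendix A.5).

### 3.2 Regret when using Thompson sampling

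**Theorem 2 (Sharp penalty for TS-Gen).** *For every task distribution, fitting procedure and model,*
$$\Delta(\mathbb A_{\text{TS-Gen}})\le\sqrt{\frac{KH_\star}{2T}}+\sqrt{\frac\varepsilon2}.$$
*The last term cannot be replaced by $c\sqrt\varepsilon$ for any $c<1/\sqrt2$. A penalty of order $\sqrt\varepsilon$ is necessary even for the best-in-hindsight oracle.*

Theorem 2 halves the penalty in (1). With Proposition 1, it also establishes the dimension-based guarantee for TS-Gen under exogenous contexts. Its second part shows that no analysis of TS-Gen can give Theorem 1. Cai et al. (2024, Appendix A.7) previously gave a stationary example in which misspecified Thompson sampling has constant regret.

### 3.3 Regret lower bounds for all algorithms

Define the minimax regret
$$\Delta^\star(K,T,d,\bar\varepsilon)=\sup_{\Pi,\pi^*,p_\theta}\ \inf_{\mathbb A}\ \sup_{p^*}\ \Delta(\mathbb A).$$
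Here $\Pi$ has Natarajan dimension at most $d$, and $p^*$ ranges over task distributions with exogenous contexts and $\varepsilon\le\bar\varepsilon$. The agent knows everything except $p^*$.

**Theorem 3 (Minimax regret).** *For all $K\ge2$, $3\le d\le T$ and $\bar\varepsilon\ge0$, up to absolute constants,*
$$\Delta^\star(K,T,d,\bar\varepsilon)\asymp\min\Bigg\{1,\sqrt{\frac{K\{d\log(eT/d)+\bar\varepsilon\}}{T}}\Bigg\}.$$
*Algorithm 1 attains this rate. The lower bound holds for the best-in-hindsight oracle. For $\bar\varepsilon=0$, it holds with i.i.d. contexts and rounds that are i.i.d. given a latent parameter.*

Zhang et al. (2025) suggested that the $\log T$ in dimension-based bounds is unavoidable, and Theorem 3 proves it. With two actions and VC dimension three, the optimal cumulative regret is of order $\sqrt{T\log T}$.

The hard instances use policies that rarely leave a safe action. Sparsity lets a class of dimension $d$ contain $(T/d)^{\Omega(d)}$ such policies. With full feedback, policies that rarely differ are cheap to compete with. With bandit feedback, learning about them requires many costly departures from the safe action.

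**Choosing the budget.** The next result shows that the dependence on $B$ in Theorem 1 is optimal too.

**Theorem 4 (Cost of not knowing the excess loss).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $b\ge C\log K$, $1\le\rho\le b/4$ and $T\ge C\rho Kb$. There are a model and a fitting procedure such that every agent satisfies at least one of the following:*

1. *$\Delta\ge c\sqrt{Kb/(\rho T)}$ for some $p^*$ with $H_\star=0$ and $\varepsilon\le\log2$;*
2. *$\Delta\ge c\sqrt{\rho Kb/T}$ for some $p^*$ with $H_\star=0$ and $\varepsilon\le b$.*

Algorithm 1 with $B=b/\rho$ achieves both rates at once, up to constants. Taking $\rho=\sqrt b$ and $b\to\infty$ shows that no agent achieves $O(\sqrt{K(1+H_\star+\varepsilon)/T})$ simultaneously for all $p^*$.

## 4 Practically implementing the algorithm

Algorithm 1 needs only predictions for the current period. It generates no future contexts and fits no policy. Consequently, Theorem 1 holds for one agent against all oracles at once, each with its own $H_\star$.

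If the model can only be sampled, replace $f_t(a)$ by the average reward of $n$ independent draws of $Y_t^{(a)}$ from $p_\theta(\cdot\mid\mathcal H_t)$. Theorem 1 then holds with $H_\star+\varepsilon$ replaced by
$$2(H_\star+\varepsilon)+2T\log(2eK)/n;\tag{2}$$
see Appendix A.2. The choice $n=T$ uses $KT$ generated outcomes per decision, the size of the table imputed by TS-Gen.

## 5 Related work

**Decision-making with generative models.** The closest results are (1) and its non-contextual predecessor (Cai et al., 2024). Tan et al. (2026) bound the regret of Thompson sampling with prior-fitted networks through worst-case errors in the action distribution. Valdettaro et al. (2026) analyze finite rollouts under a correct model. Liu and Li (2016) and Simchowitz et al. (2021) study sensitivity to the prior. Our entropy arguments descend from Russo and Van Roy (2016) and Min and Russo (2023).

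**Reductions to prediction.** Algorithm 1 is SquareCB (Foster and Rakhlin, 2020) with the generative model as its predictor, and Lemma 3 is the known one-step inequality for that rule (see also Foster et al., 2021). For realizable parametric families, those reductions and optimistic posterior methods (T. Zhang, 2022; Neu et al., 2024) already depend only logarithmically on the prior mass of the truth. The contribution of Theorem 1 is a guarantee for arbitrary task distributions and hindsight oracles, in terms of oracle entropy and offline loss alone.

**Lower bounds.** Beygelzimer et al. (2011) proved a cumulative upper bound of order $\sqrt{dT\log T}$ for VC classes with i.i.d. data. We know of no earlier matching lower bound. Li et al. (2019) found a necessary $\log T$ factor in linear bandits, using adversarially designed contexts.

For $N$ policies, Agarwal et al. (2012) and Seldin and Lugosi (2016) proved lower bounds of order $\sqrt{KT\log N/\log K}$. Chase et al. (2025) obtained the tight order $\sqrt{KT\log(N/K)}$ with an adaptive adversary, and conjectured that an oblivious one suffices. Our construction proves this when $N\ge K^C$, with i.i.d. realizable instances (Appendix A.6).

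Marinov and Zimmert (2021) established a trade-off of the form in Theorem 4 for model selection. Their sharp stochastic bound uses three actions and applies to agents that commit to a policy before seeing the context. We borrow their use of an uninformative safe action and their reduction to a detection problem. Our detection bound covers all agents and all $K$. It combines pairwise independent policies with the classical truncated second moment method (Ingster and Suslina, 2003).

## 6 Discussion

In the worst case, a nat of excess prediction loss costs a bandit agent about as much as a nat of uncertainty about the oracle's actions. The non-vanishing penalty in (1) comes from probability matching, and a different use of the same model removes it. Open directions include the minimax rate for $d\in\{1,2\}$ and extensions to structured action sets.

**Limitations.** Our results are theoretical, and the constants in the lower bounds are very small. Like (1), Theorem 1 assumes exact conditioning under $p_\theta$. The instances that force the $\bar\varepsilon$ term in Theorem 3 have independent but non-identically distributed contexts. With i.i.d. data and a known class, an agent also has the option of ignoring the model.

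## Appendix A: Theory

### A.1 Notation

Logarithms are natural. Fix an agent. Let $\mathbb P$ be the law of $(\tau,A_{1:T})$ under $p^*$. Let $\mathbb P_\theta$ be its law when $Z$ has the same distribution and the rest of the task is drawn from $p_\theta$. Unmarked expectations and information quantities refer to $\mathbb P$. We use three facts.

- Under both laws, $A_t$ is independent of $\tau$ given $\mathcal H_t$. The agent's action probabilities cancel in Bayes' rule, so $\mathbb P_\theta(\tau\in\cdot\mid\mathcal H_t)=p_\theta(\cdot\mid\mathcal H_t)$.
- The law of $A_{1:T}$ given $\tau$ is the same under both, so $\mathrm{KL}(\mathbb P\|\mathbb P_\theta)=\varepsilon$.
- By Pinsker's inequality, $(\mathbb E_PR-\mathbb E_{P'}R)^2\le\mathrm{TV}(P,P')^2\le\frac12\mathrm{KL}(P\|P')$.

Write $I_t=I(A_t^*;Y_t\mid\mathcal H_t,A_t)$ and $g_t(a)=\mathbb E[R(Y_t^{(a)})\mid\mathcal H_t,A_t^*]$.

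### A.2 Regret bound for inverse gap weighting

**Lemma 1 (Information about the oracle).** *For every agent, $\sum_tI_t\le H_\star$.*

*Proof.* For general contexts, let $\Psi_t=H(A^*_{1:t}\mid\mathcal H_t,A_t,Y_t)$ and $\Psi_0=0$. Then
$$\begin{aligned}I_t&\le I(A^*_{1:t};Y_t\mid\mathcal H_t,A_t)\\&=H(A^*_{1:t-1}\mid\mathcal H_t,A_t)+H(A_t^*\mid A^*_{1:t-1},\mathcal H_t,A_t)-\Psi_t\\&\le\Psi_{t-1}+H(A_t^*\mid A^*_{1:t-1},Z,X_{1:t})-\Psi_t.\end{aligned}$$
The last step drops conditioning variables. Sum over $t$ and use $\Psi_T\ge0$.

Now suppose the contexts are exogenous. The triple $(\mathcal H_t,A_t,Y_t)$ is a function of $Z$, $X_{1:t}$, $\{Y_{1:t}^{(a)}\}_a$ and the agent's independent randomness. Hence $I(X_{1:T};Y_t\mid\mathcal H_t,A_t)=0$, and
$$I_t\le I(A^*_{1:T},X_{1:T};Y_t\mid\mathcal H_t,A_t)=I(A^*_{1:T};Y_t\mid Z,X_{1:T},A_{1:t},Y_{1:t-1}).$$
By the chain rule, these terms sum to at most $I(A^*_{1:T};A_{1:T},Y_{1:T}\mid Z,X_{1:T})\le H_\star$. ∎

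**Lemma 2 (Prediction error against the oracle-informed mean).** *For every agent,*
$$\sum_{t=1}^T\mathbb E\{g_t(A_t)-f_t(A_t)\}^2\le\tfrac12(H_\star+\varepsilon).$$

*Proof.* We have
$$\begin{aligned}2\,\mathbb E\{g_t(A_t)-f_t(A_t)\}^2&\overset{(a)}\le\mathbb E\,\mathrm{KL}\big(\mathbb P(Y_t\in\cdot\mid\mathcal H_t,A_t,A_t^*)\,\|\,\mathbb P_\theta(Y_t\in\cdot\mid\mathcal H_t,A_t)\big)\\&\overset{(b)}=I_t+\mathbb E\,\mathrm{KL}\big(\mathbb P(Y_t\in\cdot\mid\mathcal H_t,A_t)\,\|\,\mathbb P_\theta(Y_t\in\cdot\mid\mathcal H_t,A_t)\big).\end{aligned}$$

- Inequality (a) is Pinsker's inequality. The two laws give $R$ the means $g_t(A_t)$ and $f_t(A_t)$, because $A_t$ is independent of $\tau$ given $\mathcal H_t$.
- Equality (b) factors the likelihood ratio through $\mathbb P(Y_t\in\cdot\mid\mathcal H_t,A_t)$.

The final divergences are among the nonnegative terms in the chain rule for the divergence of the observed trajectory. By data processing, they sum to at most $\varepsilon$. Lemma 1 bounds $\sum_tI_t$. ∎

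**Lemma 3 (One-step inequality; Foster and Rakhlin, 2020; Foster et al., 2021).** *Let $w$ be the distribution formed from a vector $f$ in Algorithm 1. For every $g\in\mathbb R^K$ and every action $a^*$,*
$$g(a^*)-\sum_aw(a)g(a)\le\frac{K-1}\gamma+\frac\gamma4\sum_aw(a)\{g(a)-f(a)\}^2.$$

*Proof.* By the definition of $w$, we have $f(a^*)-f(a)=\{1/w(a)-1/w(a^*)\}/\gamma$. Therefore
$$f(a^*)-\sum_aw(a)f(a)=\frac{K-1/w(a^*)}{\gamma}.$$
Let $h=g-f$. The inequality $xy\le x^2/\gamma+\gamma y^2/4$ gives
$$h(a^*)-\sum_aw(a)h(a)=\sum_aw(a)\Big(\frac{\mathbf 1\{a=a^*\}}{w(a^*)}-1\Big)h(a)\le\frac{1/w(a^*)-1}\gamma+\frac\gamma4\sum_aw(a)h(a)^2.$$
Add the two displays. ∎

**Proof of Theorem 1.** Given $(\mathcal H_t,A_t^*)$, the expected regret at time $t$ is $g_t(A_t^*)-\sum_aw_t(a)g_t(a)$, and $A_t$ has law $w_t$. Lemmas 3 and 2 give
$$\Delta\le\frac{K-1}\gamma+\frac\gamma{4T}\sum_t\mathbb E\{g_t(A_t)-f_t(A_t)\}^2\le\frac{K-1}\gamma+\frac{\gamma(H_\star+\varepsilon)}{8T}.$$
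Substitute the value of $\gamma$. ∎

**Proof of (2).** The sample means $\hat f_t$ are independent of $\tau$ given $\mathcal H_t$, so the first inequality above holds with $\hat f_t$ in place of $f_t$. By Hoeffding's inequality, $\max_a\{\hat f_t(a)-f_t(a)\}^2$ exceeds $s$ with probability at most $2Ke^{-2ns}$. Its mean is therefore at most $\log(2eK)/(2n)$. Now use $(g_t-\hat f_t)^2\le2(g_t-f_t)^2+2(f_t-\hat f_t)^2$ and Lemma 2. ∎

**Proof of Proposition 1.** Haussler and Long (1995) show that a class with $K$ labels and Natarajan dimension at most $d$ induces at most $\sum_{i\le d}\binom Ti\binom K2^i$ labelings of $T$ points. This number is at most $(eK^2T/d)^d$. Given $X_{1:T}$, the vector $A^*_{1:T}$ is one of these labelings. ∎

### A.3 Sharp penalty for Thompson sampling

**Proof of Theorem 2.** *Upper bound.* We follow the proof of (1), with a different split of the one-step regret. Fix $t$ and set
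$$\alpha(a)=\mathbb P(A_t^*=a\mid\mathcal H_t),\qquad\beta(a)=\mathbb P_\theta(A_t^*=a\mid\mathcal H_t).$$
TS-Gen draws $A_t$ from $\beta$. Let $\mu(a)=\mathbb E[R(Y_t^{(a)})\mid\mathcal H_t]$, and let $\mu(a\mid a')$ be the same mean given also $A_t^*=a'$. The conditional regret is
$$\begin{aligned}\sum_a\{\alpha(a)\mu(a\mid a)-\beta(a)\mu(a)\}&\overset{(a)}\le\sum_a\min\{\alpha(a),\beta(a)\}\{\mu(a\mid a)-\mu(a)\}+\mathrm{TV}(\alpha,\beta)\\&\overset{(b)}\le\sqrt{K\sum_{a,a'}\beta(a)\alpha(a')\{\mu(a\mid a')-\mu(a)\}^2}+\sqrt{\tfrac12\mathrm{KL}(\alpha\|\beta)}.\end{aligned}$$

- Inequality (a) uses $R\in[0,1]$ and $\sum_a(\alpha(a)-\beta(a))_+=\mathrm{TV}(\alpha,\beta)$.
- Inequality (b) uses $\min\{\alpha,\beta\}\le\sqrt{\alpha\beta}$, Cauchy–Schwarz and Pinsker's inequality, and adds the nonnegative terms with $a\ne a'$.

By Pinsker's inequality, the double sum has expectation at most $I_t/2$. By the chain rule and data processing, $\mathbb E\,\mathrm{KL}(\alpha\|\beta)\le\varepsilon$. Average over $t$ and apply Jensen's inequality and Lemma 1.

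*Sharpness.* Take two actions, a constant context, a bit $V$, and $1\le n<T$. In the first $n$ rounds, action 1 pays 1 and action 0 pays 0. Afterwards, action $V$ pays 1 and the other pays 0. The oracle reads $V$ from the table and always plays it. Let $V=1$ have probability $\frac12+\delta$ under $p^*$ and $\frac12$ under $p_\theta$. Then $H_\star\le\log2$ and $\varepsilon=2\delta^2+O(\delta^4)$.

TS-Gen plays uniformly in the first $n$ rounds, and its later regret is nonnegative. Thus $\Delta\ge n\delta/T$. Taking $n=T-1$, then $T\to\infty$, then $\delta\to0$ proves that the constant is sharp. For $n=\lfloor T/3\rfloor$, the oracle is the best constant policy in hindsight, and the regret is still of order at least $\sqrt\varepsilon$. ∎

### A.4 A family of hard tasks

An *$r$-star* in a policy class consists of contexts $x_1,\dots,x_r$, nonzero actions $a_1,\dots,a_r$ and policies $\pi^0,\dots,\pi^r$ such that
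$$\pi^j(x_i)=a_i\iff i\ne j.$$
Every pair of distinct actions contains a nonzero action. Hence a class with no $(d+1)$-star has Natarajan dimension at most $d$.

**Parameters.** Let $q\ge2^{50}$ be a power of two, and let $d\ge3$ and $1\le k\le\min\{q,K-1\}$ be integers. Put $N=q^d$ and $L=\log N$. Assume
$$1\le\rho\le L,\qquad\rho Lq^2\le Tk.\tag{3}$$
Define
$$m=\frac{Tk}q,\qquad M=\Big\lfloor\frac m{8\rho}\Big\rfloor,\qquad\delta=\sqrt{\frac{\rho Lq}{100\,m}}.$$
These choices imply
$$L\ge100,\quad 8L\le N^{1/6},\quad q\le N^{1/3},\quad\delta\le\tfrac1{10},\quad m\ge16\rho,\quad M\ge\frac m{16\rho}.\tag{4}$$

**Policies.** Call actions $1,\dots,k$ *risky* and the others *safe*. Assign distinct elements $\iota(a)$ of the field $\mathbb F_q$ to the risky actions. Contexts $x=(v,z)$ are uniform on $\mathbb F_q^d\times\mathbb F_q$. For $u\in\mathbb F_q^d$, let
$$\pi_u(v,z)=\begin{cases}a&\text{if }\langle u,v\rangle+z=\iota(a)\text{ for a risky }a,\\0&\text{otherwise.}\end{cases}$$
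Also let $\pi_\varnothing\equiv0$. For each risky $a$, the $N$ events $\{\pi_u(X)=a\}$ have probability $1/q$ and are pairwise independent.

This class has no $(d+1)$-star. Indeed, each policy in such a star takes a nonzero value, so $\pi^j=\pi_{u_j}$ for some $u_j\in\mathbb F_q^d$. Writing $x_i=(v_i,z_i)$, we get $\langle u_j-u_0,v_i\rangle\ne0$ exactly when $i=j$. Then $v_1,\dots,v_{d+1}$ would be linearly independent in $\mathbb F_q^d$.

**Tasks.** There is no side information, and $R(y)=y$. Under each law $P_u$ and $P_\varnothing$, rounds are i.i.d. and outcomes are independent Bernoulli variables given the context $x$. Their means are as follows.

| | Safe action | Risky action $a$ |
|---|---|---|
| $P_\varnothing$ | $\frac12+\frac\delta2$ | $\frac12$ |
| $P_u$ | $\frac12+\frac\delta2$ | $\frac12+\delta\big(\mathbf 1\{\pi_u(x)=a\}-\frac1q\big)$ |

Under each law, the policy with the same index maximizes the mean in every context. Let $\mathrm{Reg}_u$ and $\mathrm{Reg}_\varnothing$ be an agent's expected *cumulative* regret against that policy. Write $\mathbb P_u$ and $\mathbb P_\varnothing$ for the laws of the observed trajectory. In Lemmas 4 and 5, sums over $u$ range over $\mathbb F_q^d$.

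**Lemma 4 (Few risky actions cannot detect the signal).** *If an agent always plays at most $M$ risky actions, then every event $G$ determined by the trajectory satisfies*
$$\frac1N\sum_u\mathbb P_u(G)\ge\mathbb P_\varnothing(G)-\frac14.$$

*Proof.* Let $\mathcal F_t$ be generated by the first $t$ observed rounds. Put
$$r_t=\mathbf 1\{A_t\text{ is risky}\},\qquad D_t(u)=r_t\big(\mathbf 1\{\pi_u(X_t)=A_t\}-1/q\big).$$
The density of $\mathbb P_u$ with respect to $\mathbb P_\varnothing$ on $\mathcal F_t$ is
$$\Lambda_t(u)=\prod_{s\le t}\big\{1+2\delta D_s(u)(2Y_s-1)\big\}.$$
On the $\sigma$-field generated by $(\mathcal F_{t-1},X_t,A_t)$, the density is $\Lambda_{t-1}(u)$.

Let $\sigma_u$ be the first $t$ with $\Lambda_t(u)>N^{1/6}$, or $T$ if there is none. Define
$$S_u=\Lambda_{\sigma_u}(u),\qquad W_t(u)=\Lambda_{t-1}(u)\mathbf 1\{t\le\sigma_u\},\qquad\xi_t=\frac1N\sum_uW_t(u)D_t(u).$$
By optional stopping, $S_u$ is the density on $\mathcal F_{\sigma_u}$. The weight $W_t(u)$ is $\mathcal F_{t-1}$-measurable, is at most $N^{1/6}$, and has mean at most 1 under $\mathbb P_\varnothing$.

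*Step 1: Seeing the context helps little.* Whatever action the agent selects,
$$\xi_t^2\le\sum_{a=1}^k\Big(\frac1N\sum_uW_t(u)\big(\mathbf 1\{\pi_u(X_t)=a\}-1/q\big)\Big)^2.$$
The context $X_t$ is independent of $\mathcal F_{t-1}$, so pairwise independence removes all cross terms in expectation. Thus
$$\sum_t\mathbb E_\varnothing\xi_t^2\le\frac k{qN^2}\sum_t\sum_u\mathbb E_\varnothing W_t(u)^2\le mN^{-5/6}.\tag{5}$$

*Step 2: The stopped mixture is close to one.* Let $\bar S=N^{-1}\sum_uS_u$. Then $\bar S-1=\sum_t2\delta(2Y_t-1)\xi_t$, which is a sum of martingale differences under $\mathbb P_\varnothing$. By (3), (4) and (5),
$$\mathbb E_\varnothing(\bar S-1)^2\le4\delta^2mN^{-5/6}\le\frac{L^2N^{-1/2}}{25}\le\frac1{64}.\tag{6}$$

*Step 3: The threshold is rarely crossed under the alternatives.* Checking both values of the indicator shows that $D_t(u)^2\le(1-2/q)D_t(u)+r_t/q$. Therefore
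$$\begin{aligned}\frac1N\sum_u\mathbb E_u\log S_u&\overset{(a)}\le\frac{4\delta^2}N\sum_u\sum_t\mathbb E_\varnothing[W_t(u)D_t(u)^2]\\&\le4\delta^2\Big(\sum_t\mathbb E_\varnothing|\xi_t|+\frac1{qN}\sum_u\sum_t\mathbb E_\varnothing[W_t(u)r_t]\Big)\\&\overset{(b)}\le4\delta^2\Big(\sqrt{MmN^{-5/6}}+\frac Mq\Big)\\&\overset{(c)}\le\frac L{200}\sqrt{8LN^{-1/6}}+\frac L{200}\le\frac L{100}.\end{aligned}$$

- Inequality (a) uses $\log(1+x)\le x$ and then changes measure. On a risky round, $2Y_t-1$ has conditional mean $2\delta D_t(u)$ under $\mathbb P_u$.
- For (b), at most $M$ of the $\xi_t$ are nonzero, so Cauchy–Schwarz and (5) bound the first sum. Also $\sum_t\mathbb E_\varnothing[W_t(u)r_t]=\mathbb E_u\sum_{t\le\sigma_u}r_t\le M$.
- Inequality (c) uses $M\le m/(8\rho)$, $\rho\le L$ and $q\le N^{1/3}$.

Since $x\log x\ge-1$, we have $\mathbb E_u[\log S_u;\,S_u<1]=\mathbb E_\varnothing[S_u\log S_u;\,S_u<1]\ge-1$. Hence $\mathbb E_u\log S_u\ge\frac L6\,\mathbb P_u(S_u>N^{1/6})-1$, and
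$$\frac1N\sum_u\mathbb P_u(S_u>N^{1/6})\le\frac6{100}+\frac6L\le\frac18.\tag{7}$$

*Step 4: Conclusion.* If $S_u\le N^{1/6}$, then $S_u=\Lambda_T(u)$. Thus
$$\mathbb P_u(G)\ge\mathbb E_\varnothing[\mathbf 1_GS_u;\,S_u\le N^{1/6}]\ge\mathbb E_\varnothing[\mathbf 1_GS_u]-\mathbb P_u(S_u>N^{1/6}).$$
Average over $u$. By (6), $\mathbb E_\varnothing[\mathbf 1_G\bar S]\ge\mathbb P_\varnothing(G)-\frac18$, and (7) bounds the remaining term. ∎

**Lemma 5 (Regret dichotomy).** *Let $c_0=1/1280$. Under (3), every agent satisfies*
$$\mathrm{Reg}_\varnothing\ge c_0\sqrt{kTL/\rho}\qquad\text{or}\qquad\frac1N\sum_u\mathrm{Reg}_u\ge c_0\sqrt{\rho kTL}.$$

*Proof.* Note that $\delta m=\frac1{10}\sqrt{\rho kTL}$. Let $n$ be the number of risky actions played. If $\mathbb E_\varnothing n\ge M/4$, then
$$\mathrm{Reg}_\varnothing=\frac\delta2\,\mathbb E_\varnothing n\ge\frac{\delta m}{128\rho},$$
which is the first alternative.

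Otherwise, Markov's inequality gives $\mathbb P_\varnothing(n<M)\ge3/4$. Modify the agent to play 0 after its $M$th risky action. This leaves the probability of $\{n<M\}$ unchanged under every law. By Lemma 4, the original agent therefore satisfies $N^{-1}\sum_u\mathbb P_u(n<M)\ge1/2$.

Draw $u$ uniformly. The number of rounds in which $\pi_u(X_t)$ is risky is binomial with mean $m\ge16$. By Chebyshev's inequality, it is at least $m/2$ with probability at least $3/4$. So with probability at least $1/4$, the agent plays a safe action in at least $m/2-M\ge3m/8$ of these rounds. Each such round has a mean gap of at least $\delta/4$, and all other gaps are nonnegative. The average regret is thus at least $3\delta m/128$, which gives the second alternative. ∎

**Lemma 6 (Hard tasks for all parameter values).** *There is an absolute $c_1>0$ such that, for all $K\ge2$ and $3\le d\le T$, there are a finite family $(P_u,\pi_u)_{u\in\mathcal U}$ and a prior $\nu$ on $\mathcal U$ with these properties:*

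1. *Under each $P_u$ the rounds are i.i.d., and the context distribution does not depend on $u$.*
2. *The class $\{\pi_u\}$ has no $(d+1)$-star.*
3. *$\log(1/\nu(u))\le d\log(eT/d)$ for every $u$.*
4. *Every agent has $\sum_u\nu(u)\mathrm{Reg}_u\ge c_1\min\{T,\sqrt{KTd\log(eT/d)}\}$.*

*Proof.* Let $n_0=2^{150}$. If $T<3n_0$, use a constant context and the uniform prior on $\mathcal U=\{0,1\}$. Under $P_u$, action $u$ pays 1 and all others pay 0, and $\pi_u\equiv u$. Properties 1–3 are immediate. The first round alone has average regret at least $1/2\ge T/(6n_0)$.

If $T\ge3n_0$, set
$$d'=\min\{d,\lfloor T/n_0\rfloor\},\qquad n=T/d',\qquad k=\min\Big\{K-1,\Big\lfloor\frac n{4\log n}\Big\rfloor\Big\}.$$
Then $d'\ge3$, $n\ge n_0$ and $k\ge1$. Let $q$ be the largest power of two not exceeding $\sqrt{nk/\log n}$. Since $n/\log n\ge4k$ and $n\ge n_0$,
$$\max\{k,n^{1/3}\}\le q\le n/2.$$
In particular, $q\ge2^{50}$ and $d'q^2\log q\le d'nk=Tk$. So the construction above applies with dimension $d'$ and $\rho=1$.

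Put prior mass $1/2$ on $\varnothing$ and $1/(2N)$ on each other index. Properties 1 and 2 hold by construction. Property 3 follows from
$$\log(2N)\le d'\log(2q)\le d'\log(T/d')\le d\log(eT/d).$$
By Lemma 5, the average regret is at least $\frac{c_0}2\sqrt{Tkd'(\log n)/3}$. There are three cases.

- If $k<K-1$, then $k\log n\ge n/8$, so $kd'\log n\ge T/8$.
- If $d'<d$, then $kd'\log n\ge d'\ge T/(2n_0)$.
- Otherwise $k\ge K/2$ and $n=T/d$, so $kd'\log n\ge\frac14Kd\log(eT/d)$.

Each case gives property 4. ∎

### A.5 Proof of Theorem 3

**Upper bound.** If $T<Kd$, the claimed rate is 1 and there is nothing to prove. Otherwise $K\le T/d$, and Proposition 1 gives $H_\star\le3d\log(eT/d)$. Apply Theorem 1 with $B=3d\log(eT/d)+\bar\varepsilon$.

For the lower bound, we use the best-in-hindsight oracle, whose total reward is at least that of every policy in the class. It suffices to treat the two terms of the rate separately.

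**The dimension term.** Take the family in Lemma 6, with $\Pi=\{\pi_u\}$ and $p^*=p_\theta=\sum_u\nu(u)P_u$. The contexts are i.i.d. and independent of $u$, so they are exogenous. Also $\varepsilon=0$. Property 4 gives
$$\Delta\ge c_1\min\big\{1,\sqrt{Kd\log(eT/d)/T}\big\}.$$

**The excess loss term.** We place copies of the dimension-three problem on a tree whose contexts reveal earlier answers. This is a standard way to separate online from statistical complexity; compare Syrgkanis et al. (2016).

Let $\phi(x)=3x\log(eT/(3x))$, which is increasing and concave on $(0,T/3]$. If $\bar\varepsilon<\phi(1)$, the dimension term already dominates. Otherwise, let $J$ be the largest integer with $J\le T/3$ and $\phi(J)\le\bar\varepsilon$. Either $J=\lfloor T/3\rfloor$, so that $\phi(J)\ge T/2$, or $\bar\varepsilon<\phi(J+1)\le2\phi(J)$. Hence
$$\phi(J)\ge\tfrac12\min\{T,\bar\varepsilon\}.\tag{8}$$

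Apply Lemma 6 with dimension 3 and horizon $T'=\lfloor T/J\rfloor\ge3$. For $\mathbf u\in\mathcal U^J$, let $P_{\mathbf u}$ consist of $J$ independent phases of length $T'$. Phase $j$ is drawn from $P_{u_j}$, with each context $x$ replaced by $(u_{1:j-1},x)$. Leftover rounds have zero rewards and a dummy context on which all policies play 0. For a tag $s\in\mathcal U^{j-1}$, define
$$\pi_{\mathbf u}(s,x)=\begin{cases}\pi_{u_j}(x)&\text{if }s=u_{1:j-1},\\0&\text{otherwise.}\end{cases}$$
Let $\Pi=\{\pi_{\mathbf u}\}$ and $p_\theta=\sum_{\mathbf u}\nu^{\otimes J}(\mathbf u)P_{\mathbf u}$.

*The class has dimension at most three.* Suppose it has a 4-star on contexts $(s_i,x_i)$. Every $s_i$ is a prefix of the index of $\pi^0$. Suppose $s_i$ is shorter than $s_{i'}$. The policy $\pi^i$ is nonzero at $(s_{i'},x_{i'})$, so its index also begins with $s_{i'}$. That prefix determines the action at $(s_i,x_i)$. Thus $\pi^i$ and $\pi^0$ agree there, a contradiction. So all four tags are equal. Each of the five policies is nonzero at one of the four contexts, so all five indices extend this tag. This gives a 4-star in the original class, contradicting property 2.

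*Each $P_{\mathbf u}$ is an admissible choice of $p^*$.* Its rounds are independent, so its contexts are exogenous. Since $p_\theta\ge\nu^{\otimes J}(\mathbf u)P_{\mathbf u}$, property 3 gives
$$\varepsilon\le3J\log(eT'/3)\le\phi(J)\le\bar\varepsilon.$$

*Some $P_{\mathbf u}$ forces large regret.* Draw $\mathbf u\sim\nu^{\otimes J}$. Given $u_{1:j-1}$ and all earlier phases, $u_j$ still has law $\nu$. Property 4 therefore applies to each phase. Using $T'\ge T/(2J)$ and $\log(eT'/3)\ge\frac12\log(eT/(3J))$, the average cumulative regret is at least
$$c_1J\min\big\{T',\sqrt{3KT'\log(eT'/3)}\big\}\ge\frac{c_1}2\min\big\{T,\sqrt{KT\phi(J)}\big\}.$$
Some $\mathbf u$ attains the average. By (8), it gives $\Delta\ge\frac{c_1}4\min\{1,\sqrt{K\bar\varepsilon/T}\}$. ∎

Taking $J=\lfloor T/3\rfloor$ and $p^*=p_\theta$ in the last construction gives constant regret with $d=3$ and $\varepsilon=0$. The contexts of this mixture are not exogenous. This proves the claim after Proposition 1.

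### A.6 Proof of Theorem 4

Let $C=2^{100}$ and $k=K-1$. Let $q$ be the smallest power of two that is at least $\max\{k,2^{50}\}$, so that $q\le2^{50}K\le K^{51}$. Set $d=\lfloor b/(2\log q)\rfloor$. Then $d\ge3$ and $b/4\le L\le b/2$. The hypotheses give $\rho\le L$ and
$$\rho Lq^2\le2^{99}\rho bK^2\le TK/2\le Tk,$$
so (3) holds.

Take the tasks of Appendix A.4, and append the index ($u$ or $\varnothing$) to the outcomes of round $T$ without changing any reward. The agent sees this index only after its last decision, so Lemma 5 still applies. Let the fitting procedure read the index and return the corresponding policy. Under each $P_u$ and under $P_\varnothing$, we then have $H_\star=0$, and $T\Delta$ equals $\mathrm{Reg}_u$ or $\mathrm{Reg}_\varnothing$, respectively. Let
$$p_\theta=\frac12P_\varnothing+\frac1{2N}\sum_uP_u.$$
The excess loss is at most $\log2$ for $p^*=P_\varnothing$, and at most $\log(2N)\le b$ for $p^*=P_u$. Since $kL\ge Kb/8$, Lemma 5 gives the theorem with $c=c_0/\sqrt8$. ∎

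**Consequence for finite policy classes.** Take $\rho=1$ and $b=\log N_0$, and omit the appended index. The construction has $N+1\le N_0$ policies. Thus, whenever $N_0\ge K^C$ and $T\ge CK\log N_0$, every agent has cumulative regret at least $c\sqrt{KT\log N_0}$ on some i.i.d. instance whose optimal policy lies in this class.
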